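# A derivative-free method for non-smooth operators with unknown decomposition, and the cost of not knowing it

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equations $F(x)=0$ for which $x-B^{-1}F(x)$ is a $\theta$-contraction of a given closed convex set with nonempty interior, for some unknown linear operator $B$. This is the situation when $F$ has a decomposition into smooth and non-smooth parts that satisfies the strict Kantorovich–Zincenko conditions, but only values of $F$ are available. We construct a method that uses one value of $F$ per step, knows neither $B$ nor $\theta$, and converges with R-factor at most $\theta$ for every $\theta<1$. It applies in $\mathbb R^n$ with any given norm, and in Banach spaces when $B^{-1}-I$ lies in a suitable prescribed space of compact operators.

In $\mathbb R^n$, with exact arithmetic and a randomized start, the method catches up with any fixed rate $q>\theta$ with high probability. This takes $O(n)$ evaluations in the Euclidean norm, $O(n\log n)$ in the maximum norm and $O(n^2)$ in any norm, independently of $B$. For large $n$, every algorithm needs at least $n-1$ evaluations. If $q<\theta\sqrt{2/(1+\theta)}$, there are norms in which every algorithm needs order $n^2$. We also give an application to Hammerstein equations.

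## 1 Introduction

Many boundary value problems, integral equations and their discretizations take the form

$$F(x)=0, \tag{1}$$

where $X$ is a real Banach space and $F:D\subset X\to X$ is continuous but not differentiable. Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] give a common analysis of the methods

$$\begin{cases}x_0\in D,\\ x_{k+1}=x_k-L(x_k)^{-1}F(x_k),\quad k\ge0.\end{cases} \tag{2}$$

Steffensen's method uses the divided difference $L(x)=[x,x+F(x);F]$. It needs only values of $F$, but its set of admissible starting points is small. The remedy in [1, 9] is to write $F=F_1+F_2$ with $F_1$ differentiable and to build $L$ from $F_1'$, as in Zincenko's method [17]. This requires knowing a good decomposition and being able to differentiate $F_1$. We ask how much that knowledge is worth.

The semilocal theorem of [1] bounds $B^{-1}(L(x)-B)$ by a quantity $w_0$ and the linearization error by a quantity $w$, for an auxiliary invertible operator $B$. Its proof requires $w/(1-w_0)<1$. By the triangle inequality, these hypotheses imply

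$$\|B^{-1}(F(x)-F(z))-(x-z)\|\le\theta\|x-z\| \tag{3}$$

on the ball considered, with $\theta=w_0+w<1$, whatever the choice of $L$. The classical theorems [16, 17] rest on estimates of the same kind, with $B=F_1'(x_0)$. If $B$ is known and $x-B^{-1}F(x)$ maps the ball into itself, iterating this map reduces the error by the factor $\theta$ per evaluation.

We solve (1) when $B$ merely exists. A search through a net of matrices would cost exponentially many evaluations. Our method attains the factor $\theta$ asymptotically (Theorem 3), and at an interior solution it attains the best local factor over all admissible $B$ (Theorem 4).

To measure the cost, fix $0<\theta<q<1$. Let $N$ be the number of evaluations from which on the best randomized algorithm guarantees relative error $q^k$ after $k$ evaluations; Section 3.2 gives the precise definition. Theorems 7 and 10 give the following bounds in $\mathbb R^n$ for large $n$, with positive constants depending only on $\theta$ and $q$.

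| Norm | Upper bound for $N$ | Lower bound for $N$ |
|---|---|---|
| Euclidean | $cn$ | $n-1$ |
| Maximum | $cn\ln n$ | $n-1$ |
| Worst case over all norms | $cn^2$ | $c'n^2$, if $q<\theta\sqrt{2/(1+\theta)}$ |

In the Euclidean norm, the cost of not knowing the decomposition is thus that of a bounded number of Steffensen steps. Steffensen's method itself can cycle when $\theta$ is only of order $\sqrt{(\ln n)/n}$ (Proposition 9).

Earlier derivative-free results use other hypotheses. Secant methods for non-differentiable operators are analyzed under bounds on the divided differences [10], or under semismoothness and, in several variables, a known composite structure [15]. The usual theory of Broyden's methods [3] requires a good initial matrix, together with smoothness [13] or a decomposition [6].

The closest ideas are the online learning of Jacobians for smooth monotone equations by Jiang and Mokhtari [11], and of preconditioners for smooth minimization by Gao, Chu, Ye and Udell [8]. We borrow from them the use of regret estimates, which rest on mirror descent [14]. Here there is no smoothness, monotonicity or objective function, the norm is arbitrary, and the natural merit function $\|B^{-1}F(x)\|$ cannot be evaluated. We know of no earlier polynomial bound for all $\theta<1$ in arbitrary norms, and of no earlier quadratic lower bound for this problem.

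Section 2 contains the method and its convergence analysis. Section 3 compares it with single step methods and with arbitrary algorithms. Section 4 treats Hammerstein equations, and Section 5 gives the conclusions.

## 2 Convergence analysis with an unknown decomposition

We assume exact arithmetic and count only evaluations of $F$. The set $D$ is closed and convex, and $x_0$ is an interior point of $D$. The method is given $D$, $x_0$ and the norm.

### 2.1 Semilocal convergence analysis

We use the conditions (H):

- $(h_1)$ There are an invertible $B\in\mathfrak L(X,X)$ and $\theta\in(0,1)$ such that (3) holds for all $x,z\in D$. We write $C=B^{-1}$.
- $(h_2)$ The map $T(x)=x-CF(x)$ sends $D$ into $D$.

Under (H), equation (1) has a unique solution $x^*\in D$, and $(1-\theta)\|x-x^*\|\le\|CF(x)\|$ on $D$. Moreover, $F$ has a Lipschitz constant $\Lambda\le2\|B\|$.

**Remark 1.** Let $F=F_1+F_2$, $B=F_1'(x_0)$ and $D=\bar U(x_0,R)$. Suppose that $\|CF(x_0)\|\le\alpha$, that $\|C(F_1'(x)-B)\|\le\kappa\|x-x_0\|$, and that $CF_2$ has Lipschitz constant $\lambda<1$. Then (H) holds if

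$$\theta=\lambda+\kappa R<1,\qquad \alpha+\lambda R+\kappa R^2/2\le R.$$

These inequalities have a solution $R$ exactly when $2\kappa\alpha<(1-\lambda)^2$. This is the strict Kantorovich–Zincenko condition. For $F_2=0$ it is Kantorovich's condition $\kappa\alpha<1/2$.

The method looks for $C$ in $I+\mathcal E$, where $\mathcal E$ is a reflexive Banach space of compact operators on $X$ with norm $|\cdot|$. We require that $\Psi(A)=\frac12|A-I|^2$ be Gâteaux differentiable and that

$$d(A,A'):=\Psi(A)-\Psi(A')-\Psi'(A')(A-A')\ \ge\ \tfrac12\|A-A'\|^2 \tag{4}$$

for $A,A'\in I+\mathcal E$. The norm on the right is the operator norm. Any Hilbert norm with $|S|\ge\|S\|$ qualifies. In finite dimension, $\mathcal E$ will contain all matrices. Put

$$\mathcal C(u)=\{A\in I+\mathcal E:\ u-AF(u)\in D\}.$$

**The method.** Fix an integer $\tau\ge1$. Stage $j=1,2,\dots$ has $16^j\tau$ steps and uses the parameters $\beta=2^j$ and $\eta=8^{-j}$. It starts from the iterate $u_0$ of smallest residual found so far, initially $x_0$, and from the minimizer $A_0$ of $d(\cdot,I)$ on $\mathcal C(u_0)$. Step $t$ is of one of two kinds.

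- *Regular step.* If $A_t$ is invertible and $\|A_t^{-1}\|\le\beta$, put
$$s_t=-A_tF(u_t),\qquad u_{t+1}=u_t+s_t,\qquad y_t=F(u_{t+1})-F(u_t).$$
- *Probing step.* Otherwise choose $\phi\in X^*$ with $\|\phi\|=1$ and $\|A_t^*\phi\|\le1/\beta$. Let $z=u_t$ if $u_t$ is interior to $D$, and $z=x_0$ if not. Choose $s_t$ with
$$0<\|s_t\|\le\|F(u_t)\|,\qquad z+s_t\in D,\qquad \phi(s_t)\ge(1-1/\beta)\|s_t\|.$$
Put $u_{t+1}=u_t$ and $y_t=F(z+s_t)-F(z)$.

In both cases the operator is updated by

$$A_{t+1}=\operatorname*{argmin}_{A\in\mathcal C(u_{t+1})}\big\{\eta\,\ell_t(A)+d(A,A_t)\big\},\qquad \ell_t(A)=\frac{\|Ay_t-s_t\|}{\|s_t\|}. \tag{5}$$

Each step uses one new value of $F$. We denote by $x_k$ the iterate of smallest residual after $k$ steps in total. If an iterate solves (1), the method stops and keeps it. Formula (5) is a relative of Broyden's second update, with the secant equation penalized rather than imposed.

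The functional $\phi$ exists by the Fredholm alternative if $A_t$ is singular, and because $\|(A_t^*)^{-1}\|=\|A_t^{-1}\|$ otherwise. If (H) holds and $C-I\in\mathcal E$, each $\mathcal C(u)$ is closed, convex and contains $C$. The minimizers then exist by reflexivity and coercivity, and they are unique by (4).

We will use the three-point inequality (see [5]). If $h$ is convex and $A^+$ minimizes $h+d(\cdot,A')$ on a convex set containing $C$, then

$$h(A^+)+d(A^+,A')+d(C,A^+)\le h(C)+d(C,A'). \tag{6}$$

Indeed, optimality gives $h(C)-h(A^+)+(\Psi'(A^+)-\Psi'(A'))(C-A^+)\ge0$, and the last term equals $d(C,A')-d(C,A^+)-d(A^+,A')$.

**Lemma 2.** *Let $F$ be $\Lambda$-Lipschitz and $0<\theta<1$. Consider a stage with $\beta\ge\beta_0:=2(1+\Lambda)/(1-\theta)^2$. Suppose that $C\in\mathcal C(u_t)$ and $\ell_t(C)\le\theta$ throughout this stage. Then*

$$\|F(u_t)\|\le\beta\,\theta^t\exp\Big\{\frac1\theta\Big(\frac{|C-I|^2}{2\eta}+2\eta\beta^2(t+1)\Big)\Big\}\|F(u_0)\|. \tag{7}$$

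**Proof.** Put $\Delta_t=\|A_{t+1}-A_t\|$, $d_t=d(C,A_t)$ and

$$m_t=\max\{\|A_tF(u_t)\|,\ \|F(u_t)\|/\beta\}.$$

Let $m_t'$ be the same maximum with $u_{t+1}$ in place of $u_t$. Then $m_{t+1}\le(1+\beta\Delta_t)m_t'$. We claim that

$$m_t'\le\theta\exp\big((\ell_t(A_t)-\theta)/\theta\big)\,m_t. \tag{8}$$

In a regular step, both maxima are attained by their first entry, and $A_tF(u_{t+1})=A_ty_t-s_t$. Hence $m_t'=\ell_t(A_t)m_t$, and (8) follows from $r\le e^{r-1}$.

In a probing step, $m_t'=m_t$. Applying $\phi$ to $s_t-A_ty_t$ gives

$$\ell_t(A_t)\ge1-\frac{1+\Lambda}{\beta}\ge1-\frac{(1-\theta)^2}{2}\ge\theta-\theta\ln\theta.$$

The last inequality holds because $1-\theta+\theta\ln\theta$ vanishes with its derivative at $1$ and has second derivative at least $1$ on $(0,1]$. So the factor in (8) is at least $1$, which proves the claim.

The function $\ell_t$ is $\Lambda$-Lipschitz in the operator norm, and $\Lambda\le\beta$. By (4) and (6),

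$$\begin{aligned}
\ell_t(A_t)-\theta+\theta\beta\Delta_t&\le\ell_t(A_{t+1})-\theta+2\beta\Delta_t\\
&\le\frac{d_t-d_{t+1}}{\eta}-\frac{\Delta_t^2}{2\eta}+2\beta\Delta_t\ \le\ \frac{d_t-d_{t+1}}{\eta}+2\eta\beta^2.
\end{aligned}$$

Therefore

$$m_{t+1}\le\theta\exp\Big\{\frac1\theta\Big(\frac{d_t-d_{t+1}}{\eta}+2\eta\beta^2\Big)\Big\}m_t.$$

At the start, $m_0\le e^{\|A_0-I\|}\|F(u_0)\|$. Inequality (6) with $h=0$ gives

$$\|A_0-I\|\le\frac{\|A_0-I\|^2}{2\eta}+\frac\eta2\le\frac1\theta\Big(\frac{\frac12|C-I|^2-d_0}{\eta}+2\eta\beta^2\Big).$$

Multiplying these estimates and using $d_t\ge0$ and $\|F(u_t)\|\le\beta m_t$, we obtain (7). □

**Theorem 3.** *Suppose that (H) holds and $|C-I|^2\le K\tau$. Then the method is well defined, evaluates $F$ only in $D$, and satisfies*

$$\|F(x_k)\|\le\theta^k\exp\big(16c_0\,\tau^{1/4}k^{3/4}\big)\|F(x_0)\|,\qquad c_0=\frac{\max\{K+5,\beta_0\}}{\theta}, \tag{9}$$

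*for all $k\ge0$. In particular, $x_k\to x^*$ and $\limsup\|x_k-x^*\|^{1/k}\le\theta$.*

**Proof.** By (H), we have $C\in\mathcal C(u_t)$ and $\ell_t(C)\le\theta$ in every stage. If $2^j\ge\beta_0$, we insert the parameters of stage $j$ into (7) and obtain

$$\|F(u_t)\|\le\theta^t\exp(c_08^j\tau)\|F(u_0)\|. \tag{10}$$

If $2^j<\beta_0$, the factor in (10) is at least $1$, because $t\ln(1/\theta)\le16^j\tau/\theta\le c_08^j\tau$. So in every stage, the right side of (10) bounds the smallest residual found so far.

If step $k$ belongs to stage $j$, multiplication over the stages gives

$$\|F(x_k)\|\le\theta^k\exp(2c_08^j\tau)\|F(x_0)\|.$$

For $k\ge\tau$ we have $16^{j-1}\tau\le k$, so $8^j\le8(k/\tau)^{3/4}$ and (9) follows. For $k<\tau$, the factor in (9) is at least $1$. □

### 2.2 Local convergence analysis

Since the method uses neither $B$ nor $\theta$, we may compare it with a better operator near the solution. Let $\theta^*$ be the infimum of the $\theta'\in(0,1)$ for which $x-C'F(x)$ is $\theta'$-Lipschitz near $x^*$ for some $C'\in I+\mathcal E$.

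**Theorem 4.** *Under the hypotheses of Theorem 3, if $x^*$ is interior to $D$, then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\theta^*.$$

**Proof.** By (9), the residual at the start of stage $j$ is at most $\theta^{16^{j-1}\tau}e^{O(8^j)}$. By (10), all iterates of stage $j$ therefore tend to $x^*$ as $j\to\infty$. They are eventually interior, so the probing points also tend to $x^*$.

Fix $C'$ and $\theta'$ as in the definition of $\theta^*$. In all late stages, $\ell_t(C')\le\theta'$ and $C'\in\mathcal C(u_t)$. Lemma 2 applies to these stages with $C'$ and $\theta'$, and gives $\|F(x_k)\|\le(\theta')^ke^{O(k^{3/4})}$. □

In finite dimension, $\theta^*$ is at most the local Lipschitz constant of $F_1'(x^*)^{-1}F_2$, for every decomposition with $F_1\in C^1$ and $F_1'(x^*)$ invertible. If $F$ is strictly differentiable at $x^*$, then $\theta^*=0$ and the convergence is R-superlinear.

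### 2.3 Bounds independent of the unknown operator

Let $X=\mathbb R^n$ with any norm. We first choose $\mathcal E$ and $\tau$, and then remove the dependence of $c_0$ on $B$.

**Lemma 5.** *There is a norm $|\cdot|$ on all $n\times n$ matrices that satisfies (4) and $|S|^2\le\tau\|S\|^2$ with $\tau=n^2$. For the Euclidean norm one can take $\tau=n$. For the maximum norm and $n\ge3$ one can take $\tau=\lceil e^2n\ln n\rceil$.*

**Proof.** By John's theorem [12], an $m$-dimensional normed space has a Hilbert norm between $\|\cdot\|$ and $\sqrt m\,\|\cdot\|$. Apply this to $\mathfrak L(X,X)$. In the Euclidean case, use the Frobenius norm.

For the maximum norm, let $S_i$ be the rows of $S$, so that $\|S\|=\max_i\|S_i\|_1$. Put $p=1+1/\ln n$ and $|S|^2=e^2\ln n\sum_i\|S_i\|_p^2$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [2]. Both assertions now follow from $\|v\|_p\le\|v\|_1\le e\|v\|_p$. □

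Take an Auerbach basis $e_1,\dots,e_n$, so that these vectors and their coordinate functionals $e_i^*$ have norm one. Choose $\rho>0$ such that $z(u)=x_0+\rho\sum_ju_je_j\in D$ for $u\in[-2,2]^n$. Fix an integer $M\ge1$. Draw $u$ uniformly from $[0,1]^n$ and, independently, $h$ uniformly from $\{2^{-1},\dots,2^{-M}\}$. Define

$$Le_j=\frac{F(z(u)+\rho he_j)-F(z(u)-\rho he_j)}{2\rho h},\qquad j=1,\dots,n. \tag{11}$$

This costs $2n$ evaluations, whatever the value of $M$. The next lemma is an elementary case of the principle that Lipschitz maps are nearly affine at most places and scales [7].

**Lemma 6.** *Under $(h_1)$, for $0<\delta\le1$,*

$$\mathbb P\big(\|CL-I\|>\theta+\delta\big)\le\frac{4n^5}{M\delta^2}.$$

**Proof.** Let $J$ be the mean of $T'$ over $z(u+[-h,h]^n)$. Then $\|J\|\le\theta$. The function $g_i(u)=e_i^*T(z(u))/\rho$ has partial derivatives bounded by $1$. The $(i,j)$ entry of $I-CL-J$ is the central difference quotient of $g_i$ in direction $j$, minus the mean of $\partial_jg_i$ over $u+[-h,h]^n$.

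Extend $g_i$ from $[0,1]^n$ to a function that is even and $2$-periodic in each variable. Let $R_{ij}$ be the same expression for this extension. The two expressions agree if $u+[-h,h]^n\subset[0,1]^n$, and this fails with probability at most $\mathbb E(2nh)\le2n/M$.

The map $g_i\mapsto R_{ij}$ is a Fourier multiplier. At the frequency $\xi\in\pi\mathbb Z^n$, its modulus is

$$\Big|\frac{\sin h\xi_j}{h}\Big|\,\Big|1-\prod_{l\ne j}\frac{\sin h\xi_l}{h\xi_l}\Big|\le\|\xi\|_2\min\Big\{\frac2r,\frac{r^2}{6}\Big\},\qquad r=h\|\xi\|_2.$$

Splitting at $r=2$ shows that the squares of this minimum sum to less than $2$ over dyadic $h$. Since $R_{ij}^2$ is even in each variable, Parseval's identity gives

$$\mathbb ER_{ij}^2\le\frac2M\int_{[0,1]^n}\|\nabla g_i\|_2^2\le\frac{2n}M.$$

Finally, $\|R\|\le\sum_{i,j}|R_{ij}|$, so $\mathbb E\|R\|^2\le2n^5/M$. Markov's inequality finishes the proof. □

**Theorem 7.** *Suppose that (H) holds in $\mathbb R^n$, and take $\mathcal E$ and $\tau$ from Lemma 5. Compute $L$ by (11), replace it by $I$ if it is singular, and apply the method to $L^{-1}F$. The iterates always converge to $x^*$. With probability at least $1-16n^5/(M(1-\theta)^2)$, for all $k\ge0$,*

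$$\|x_k-x^*\|\le\frac{8\,\theta^k}{(1-\theta)^2}\exp\Big(\frac{160\,\tau^{1/4}k^{3/4}}{\theta(1-\theta)^3}\Big)\|x_0-x^*\|. \tag{12}$$

*On this event, for every $q\in(\theta,1)$, the error after a total of $k\ge c(\theta,q)\,\tau$ evaluations is at most $q^k\|x_0-x^*\|$.*

**Proof.** The operator $\tilde F=L^{-1}F$ satisfies (H) with $\tilde C=CL$ and the same map $T$, so Theorem 3 always applies. By Lemma 6, $\|\tilde C-I\|\le(1+\theta)/2$ with the stated probability. In that case $\|\tilde C\|\le2$ and $\|\tilde C^{-1}\|\le2/(1-\theta)$.

We can then take $K=1$ and $\Lambda=4/(1-\theta)$, which gives $c_0\le10/(\theta(1-\theta)^3)$. Moreover,

$$\tfrac12(1-\theta)\|x-x^*\|\le\|\tilde F(x)\|\le\Lambda\|x-x^*\|,$$

so (9) yields (12). The last assertion follows because the start costs $2n+1\le3\tau$ evaluations. □

**Remark 8.** The increments in (11) may be extremely small. In the maximum norm this can be avoided. Use the standard basis and a ball $\bar U(x_0,\rho)\subset D$. Let $Le_j$ be the average of $\nu$ quotients $(F(z+\rho e_j)-F(z-\rho e_j))/(2\rho)$, with all points $z$ drawn independently and uniformly from the section $z_j=(x_0)_j$ of the ball.

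The $\ell_1$ norm of a row of $CL-I$ is at most $1/\nu$ times a sum of independent variables in $[0,1]$. This sum has mean at most $\nu\theta$, because $\sum_j|\partial_jT_i|\le\theta$. Bernstein's inequality bounds the probability in Lemma 6 by $ne^{-\nu\delta^2/3}$. So $O(n\ln n)$ evaluations suffice for fixed $\delta$.

## 3 Comparison with other methods

### 3.1 Single step methods with divided differences

Consider a method (2) in which $L(x)$ is computed from the values of $F$ on $x+V(F(x))$, where each set $V(f)$ contains $0$ and has at most $p$ points. Assume that the formula is exact for affine maps at some pair of residuals $\pm f\ne0$. That is, if $F(x)=\pm f$ and $F$ agrees with an affine map on these points, then $L(x)$ is the linear part of that map. Steffensen's method with the componentwise divided difference of [1] is of this kind, with $p=n+1$ and $f=(1,\dots,1)$.

**Proposition 9.** *Give $\mathbb R^n$ the Euclidean or the maximum norm, and suppose that $\theta=\sqrt{\ln(2p)/n}<1$. Every such method has a cycle of period two for some $F$ that satisfies (H) on $\mathbb R^n$ with this $\theta$.*

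**Proof.** Let $V=V(f)\cup V(-f)$. By Hoeffding's inequality and a union bound, some $\sigma\in\{-1,1\}^n$ satisfies $|\sigma^Ts|\le2\sqrt{\ln(2p)}\,\|s\|_2$ for all $s\in V-V$. Put $w=\sigma/\|\sigma\|$ and $\phi(s)=\|\sigma\|\,\sigma^Ts/n$. In both norms, $\phi(w)=1$ and $|\phi(s)|\le2\theta\|s\|$ on $V-V$.

Let $R=\operatorname{diam}V$, and define $g(\pm Rw+v)=-\phi(v)/2$ for $v\in V$. The two clusters are at distance at least $R$, so $g$ is $\theta$-Lipschitz. Extend it to $\mathbb R^n$ with the same constant. Choose an invertible $B$ with $B(Rw)=f$, and set $F(x)=B(x+g(x)w)$.

Then (H) holds and $F(\pm Rw)=\pm f$. At both points, $L=B(I-\frac12w\otimes\phi)$, so $L^{-1}f=2Rw$. The method therefore exchanges $Rw$ and $-Rw$. □

### 3.2 Arbitrary algorithms

We now allow any adaptive randomized algorithm that knows the norm, $\theta$ and $q$. Take $D=X=\mathbb R^n$ and $x_0=0$. Define $N(X,\theta,q)$ as the least $N$ for which some algorithm has the following property. For every $F$ satisfying (H) with this $\theta$, and every $k\ge N$, its output after $k$ evaluations is within $q^k\|x^*\|$ of $x^*$ with probability at least $1/2$.

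If $B$ were supplied, this number would be $0$. Theorem 7 gives $N(X,\theta,q)\le c(\theta,q)\tau$.

**Theorem 10.** *Let $0<\theta<q<1$, and let $n$ be sufficiently large in terms of $\theta$ and $q$.*

*(a) For every norm on $\mathbb R^n$, $N(X,\theta,q)\ge n-1$.*

*(b) If $q<\bar q:=\theta\sqrt{2/(1+\theta)}$, there is a norm on $\mathbb R^n$ with $N(X,\theta,q)\ge c'n^2$, where $c'=c'(\theta,q)>0$. Part (b) remains true if each evaluation also returns the Clarke generalized Jacobian.*

In both parts we choose $F$ at random. We show that every deterministic algorithm fails at a specified $k$ with probability tending to $1$, uniformly over algorithms. Fubini's theorem then gives the result for randomized algorithms.

**Proof of (a).** Choose coordinates with $\|x\|\le\|x\|_2\le\sqrt n\|x\|$. Let $F(x)=Bx-f$, where $B$ and $f$ have independent standard Gaussian entries, and reveal $f$. The vector $(x^*,1)$ spans the kernel of $(B,-f)$, which is a uniformly distributed line. Hence $\|x^*\|_2\le n$ with probability tending to $1$.

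Orthonormalize the first $n-2$ queries and the output $\hat x$, adding new directions when they are dependent. This gives $v_1,\dots,v_{n-1}$. By rotational invariance, applied conditionally at each step, the vectors $Bv_i$ are independent standard Gaussian vectors, independent of $f$. The distance from $f$ to their span is thus the modulus of a standard normal variable.

With probability tending to $1$, this distance is at least $1/n$ and $\|B\|_2\le n$. Then $\|\hat x-x^*\|\ge n^{-4}\|x^*\|>q^{n-2}\|x^*\|$. □

**Proof of (b).** We use a chain of directions that can be discovered only in order, a familiar device in oracle complexity [4, 14]. The new feature is that every second link has gain larger than $\theta$, and a separate group of entries of $B$ compensates for it.

*The parameters.* Choose $\varepsilon\in(0,1/8)$ with $((1-4\varepsilon)\bar q)^{1+\varepsilon}>q$, and put

$$\gamma_0=(1-4\varepsilon)\frac{2\theta}{1+\theta},\qquad\gamma_1=(1-4\varepsilon)\theta.$$

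Then $\gamma_1<\gamma_0<1-4\varepsilon$ and $\sqrt{\gamma_0\gamma_1}=(1-4\varepsilon)\bar q$. Choose an even $W$ with $\gamma_0^W<\varepsilon^2/6$, and an integer $b$ with

$$p:=\frac4{\varepsilon^4b}\le2^{-W(2+1/\varepsilon)}.$$

None of these numbers depends on $n$.

*The space.* Let $m=\lfloor n/W\rfloor$. Take $X_i=\ell_1^m$ for even $i$ and $X_i=\ell_\infty^m$ for odd $i$. Let

$$X=X_0\times\dots\times X_{W-1}\times\ell_\infty^{\,n-Wm},$$

with the maximum of the norms of the factors.

*The operator.* Choose $\lfloor m/b\rfloor$ disjoint subsets of $\{1,\dots,m\}$ of size $b$. List their ordered pairs as $(I_\nu,J_\nu)$, for $0\le\nu<P:=\lfloor m/b\rfloor^2$. For $0\le t<2P$, draw independently a vector $w_t\in X_{t\bmod W}$ with an associated functional $\psi_t$ on that factor:

- for $t=2\nu$, let $w_t=e_j$ and $\psi_t=e_j^*$, with $j$ uniform in $J_\nu$;
- for $t=2\nu+1$, let $w_t=\sum_{i\in I_\nu}\sigma_ie_i$ and $\psi_t=b^{-1}\sum_{i\in I_\nu}\sigma_ie_i^*$, with independent uniform signs.

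Extend $\psi_t$ by zero to the other factors. Then $\|w_t\|=\|\psi_t\|=\psi_t(w_t)=1$. Put

$$r_0=1,\qquad r_{t+1}=\gamma_{t\bmod2}\,r_t,\qquad c_t=\sum_{i<t}r_iw_i,\qquad x^*=c_{2P}.$$

With $\chi(r)=\min\{1,\max\{0,r\}\}$, define for $0\le t\le2P-2$

$$g_t(x)=\chi\Big(\frac{\psi_t(x-c_t)-\varepsilon r_t}{(1-2\varepsilon)r_t}\Big)\,\chi\Big(2-\frac{\varepsilon\|x-c_t\|}{r_t}\Big).$$

Finally, set

$$G(x)=w_0+\sum_tr_{t+1}g_t(x)w_{t+1},\qquad F(x)=x-G(x).$$

The function $g_t$ vanishes outside the closed set

$$S_t=\{x:\ \psi_t(x-c_t)\ge\varepsilon r_t,\ \ \|x-c_t\|\le2r_t/\varepsilon\}.$$

Summing geometric series gives $\|x^*-c_t\|\le r_t/(4\varepsilon)$. Since $\psi_t(w_i)=0$ unless $i\equiv t\pmod W$, we also have $\psi_t(x^*-c_t)\ge(1-\varepsilon/2)r_t$. It follows that

$$g_t=1\ \text{ on }\bar U(x^*,\varepsilon r_t/2),\qquad S_t\subset\bar U(x^*,3r_t/\varepsilon),\qquad\frac{3r_{t+W}}{\varepsilon}<\frac{\varepsilon r_t}{2}. \tag{13}$$

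Thus $F(x^*)=0$ and $S_{t+W}\subset S_t$. Also, at any point, at most one $g_t$ in each residue class modulo $W$ fails to be locally constant.

*Verification of (H).* Put

$$E=\sum_{t\text{ even}}w_{t+1}\otimes\psi_t,\qquad\mu=\frac{\gamma_0}{2(1-2\varepsilon)},\qquad C=I+\mu E.$$

The operator $E$ maps each even factor into the next odd one and vanishes on the remaining factors. So $E^2=0$ and $C$ is invertible. Different terms of $E$ occupy disjoint matrix positions. The norm of a matrix from $\ell_1^m$ to $\ell_\infty^m$ is the largest modulus of an entry, so $\|E\|\le1$. Almost everywhere,

$$T'=G'-\mu E+\mu EG'.$$

By (13), the component of $G'$ in each factor $X_i$ is zero or a single term $w_{t+1}\otimes(\alpha_t\psi_t+\zeta_t)$, where

$$0\le\alpha_t\le\frac{\gamma_{t\bmod2}}{1-2\varepsilon},\qquad\|\zeta_t\|\le\varepsilon\gamma_{t\bmod2}.$$

If $i$ is even, then $t$ is odd. The components of $T'$ and $G'$ in $X_i$ coincide and have norm at most $\gamma_1((1-2\varepsilon)^{-1}+\varepsilon)\le\theta$.

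If $i$ is odd, then $t$ is even and $|\alpha_t-\mu|\le\mu$. So the component of $G'-\mu E$ has norm at most $\mu+\varepsilon\gamma_0$. By the even case, that of $\mu EG'$ has norm at most $\mu\theta$. Their sum is at most

$$\mu(1+\theta)+\varepsilon\gamma_0\le(1-2\varepsilon)\theta+2\varepsilon\theta=\theta.$$

The component in the last factor is zero. Hence the Lipschitz map $T$ has constant at most $\theta$, and (H) holds.

*Progress of an algorithm.* For a fixed $v$, both kinds of functional satisfy $\mathbb E\,\psi_t(v)^2\le\|v\|^2/b$. If $x$ is determined by $w_0,\dots,w_{t-1}$, Markov's inequality therefore gives

$$\mathbb P(x\in S_t\mid w_0,\dots,w_{t-1})\le p. \tag{14}$$

Let $z_1,\dots,z_{P-1}$ be the queries and $z_P$ the output. Put $a_0=0$. Let $a_i$ be the least integer greater than $a_{i-1}$ such that $z_i\notin S_t$ for all $t\ge a_i$. Near $z_i$, the operator $F$ is unchanged if we delete the terms with $t\ge a_i$. This truncated operator depends only on the $w_t$ with $t\le a_i$.

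Fix a possible sequence $(a_i)$, and simulate the algorithm with answers from these truncated operators. The simulated point $\tilde z_i$ depends only on the $w_t$ with $t\le a_{i-1}$. If the fixed sequence actually occurs, then $\tilde z_i=z_i$ for all $i$.

Write $\delta_i=a_i-a_{i-1}-1$. If the sequence occurs and $\delta_i>0$, then $\tilde z_i\in S_t$ for $t=a_i-1$, and hence also for $t-W$, $t-2W$, and so on. At least $\delta_i/W$ of these indices lie strictly between $a_{i-1}$ and $a_i$. Applying (14) in increasing order of $t$, we find that the sequence occurs with probability at most $p^{\delta/W}$, where $\delta=\sum_i\delta_i=a_P-P$.

There are at most $2^{P+\delta}$ sequences with a given $\delta$. Hence

$$\mathbb P\big(a_P\ge(1+\varepsilon)P\big)\le\sum_{\delta\ge\varepsilon P}2^{P+\delta}\,2^{-\delta(2+1/\varepsilon)}\le2^{1-\varepsilon P}.$$

Outside this event, for large $P$, we have $a_P\le2P-2$ and $g_{a_P}(z_P)=0$. By (13),

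$$\|z_P-x^*\|>\frac\varepsilon2r_{a_P}\ge\frac\varepsilon2\big((1-4\varepsilon)\bar q\big)^{(1+\varepsilon)P}>q^{P-1}\|x^*\|.$$

The last inequality holds for large $P$ because $\|x^*\|\le1/(4\varepsilon)$. Thus $N(X,\theta,q)\ge P\ge c'n^2$. The argument used only that each answer is determined by $F$ near the query, so it also covers generalized Jacobians. □

**Remark 11.** Some upper restriction on $q$ is necessary in (b). If $\|CL-I\|\le\theta+\delta<1$, then $x-L^{-1}F(x)$ has Lipschitz constant at most $(2\theta+\delta)/(1-\theta-\delta)$. By Lemma 6, $N(X,\theta,q)=O(n)$ in every norm when $2\theta/(1-\theta)<q<1$.

## 4 Approximating the solution of a Hammerstein equation

Let $X=C[0,1]$ with the maximum norm, and let $\mathcal G$ be the Green operator of $-x''$ with zero boundary values. Consider

$$F(x)=x-f-\mathcal G\,\Phi(x)=0,$$

which is the type of equation tested in [1]. A decomposition $\Phi=\Phi_1+\Phi_2$ leads to $B=I-\mathcal Ga$, where $a$ denotes multiplication by $\Phi_1'(x_0(\cdot))$.

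Let $\mathcal E$ be the Hilbert–Schmidt operators from $L^2(0,1)$ to $H_0^1(0,1)$, the latter with the norm $\|x'\|_2$. They are compact on $X$, and $\|Sx\|_\infty\le|S|\,\|x\|_2\le|S|\,\|x\|_\infty$. So (4) holds.

**Corollary 12.** *Suppose that (H) holds with $B=I-\mathcal Ga$ for some unknown $a\in L^\infty(0,1)$. Then the deterministic method with $\tau=1$ satisfies (9), with $c_0$ bounded in terms of $\theta$, $\|a\|_\infty$ and $\|B^{-1}\|$ only.*

**Proof.** In the sine basis, $|\mathcal G|^2=\sum_{k\ge1}(\pi k)^{-2}=1/6$. The identity $C=I+C\mathcal Ga$ shows that $C$ extends to $L^2$ with norm at most $1+\|C\|\,\|a\|_\infty$. The identity $C-I=\mathcal GaC$ then gives

$$|C-I|\le\|a\|_\infty\big(1+\|C\|\,\|a\|_\infty\big).$$

Also $\Lambda\le2(1+\|a\|_\infty)$. Now apply Theorem 3. □

For example, let $\Phi$ be any nonincreasing function with Lipschitz constant $2\omega^2$, and take $a=-\omega^2$. Then $\Phi(r)-ar$ is $\omega^2$-Lipschitz, and $C\mathcal G$ is the positive Green operator of $-x''+\omega^2x$. Applying it to the constant $1$ shows that (H) holds on all of $X$ with $\theta=1-1/\cosh(\omega/2)$. The method therefore converges from every starting function, without knowing $\omega$.

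## 5 Conclusions

Under (H) in $\mathbb R^n$, values of $F$ alone give the convergence and the asymptotic factor guaranteed by a known decomposition. In Banach spaces the same holds when $B^{-1}-I\in\mathcal E$. For fixed $\theta<q<1$, catching up with the rate $q$ takes order $n$ evaluations in the Euclidean norm. When $q<\theta\sqrt{2/(1+\theta)}$, it takes order $n^2$ in the worst norm.

These results concern evaluations of $F$. The constants are large, the auxiliary problems may be expensive in a general norm, and we make no claim about practical performance. We have not determined whether the logarithm is needed in the maximum norm, or whether the bounds independent of $B$ can be attained without randomization.
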